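# On the Number of Newton Steps Between Two Centers in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d$ be the distance, in Todd's Riemannian metric, between two parameter vectors $(b,c,\mu)$ of a linear program with a fixed constraint matrix. Todd showed that $O(d)$ Newton steps lead from the first center to the second, provided a nearly shortest path is supplied. We study the problem with and without this information. If the shortest path is known, then $O(\ln(2+d))$ full Newton steps suffice, and this order is optimal for full-step methods that stay near centers. If nothing is known about the path, a deterministic method needs only $O(1+d^2)$ Newton steps, independently of the dimension and of any condition number. Only Newton systems are counted, and the method's other work may be exponential. Conversely, in sufficiently high dimension, every deterministic method that accesses the matrix only through Newton systems needs $\Omega(d^2/\ln^2 d)$ of them in the worst case.

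**Key words:** homotopy methods, interior-point algorithms, linear programming, Riemannian metrics, oracle complexity

## 1 Introduction

Suppose that we have a good approximation to the primal-dual center for a parameter vector $\lambda^0=(b^0,c^0,\mu^0)$, and want one for $\lambda^1=(b^1,c^1,\mu^1)$. The right-hand side, the cost vector and the barrier parameter may all change. Todd [11] introduced a Riemannian distance $d=d_\Lambda(\lambda^0,\lambda^1)$ on parameter space to measure the difficulty of this task. His main result [11, Theorem 3.1, with Theorem 6.1] is that $O(d)$ Newton steps are enough.

That theorem is an existence statement. Its method follows a nearly shortest path, and the shortest path depends on the unknown center. Todd regards its determination as intractable in the general infeasible case. This leaves two questions. Is $O(d)$ the right bound when the path is known? What is the right bound when it is not?

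The answer to the first question is $\Theta(\ln d)$, for methods that take one full Newton step per adjustment and remain near centers.

Our main result concerns the second question. We give a deterministic method that knows neither a path nor $d$, and takes
$$O\big(\min\{\,1+d^2,\ \ d+(k+1)\ln(n+d+1)\,\}\big) \tag{1.1}$$
Newton steps. Here $n$ is the number of variables, and $k\le\min\{n,d^2\}$, defined in (2.4), is roughly the number of components that change substantially. The first bound depends on $d$ alone. The second recovers Todd's linear bound, without the path, up to an additive term.

We also prove that neither the exponent of $d$ in the first bound nor that of $k$ in the second can be lowered. This lower bound applies to deterministic methods that see the matrix only through Newton systems, in dimension at least a fixed power of $d$.

As in [11], complexity means the number of Newton steps. The method behind (1.1) is not a practical algorithm. It maintains a list of candidate solutions that can grow exponentially, and its constants are large. The work on this list never uses the constraint matrix.

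Section 2 fixes the setting, and Section 3 treats the case of a known path. Section 4 proves (1.1), and Section 5 proves the lower bound.

The closest earlier work compares particular paths with geodesics. Nesterov and Todd [8] showed that the feasible primal-dual central path is within a factor $\sqrt2$ of a shortest path, so $O(d)$ is attainable when only $\mu$ changes. They obtained a similar result for shifted central paths within a restricted class of infeasible methods. Nesterov and Nemirovski [7] proved that primal central paths in bounded sets are nearly shortest up to a factor of order $n^{1/4}$ in our setting. Permenter [10] analyzed Newton's method in logarithmic coordinates, and we use his divergence, denoted $H$ below. The warm-start analyses [2, 12] depend on the conditioning of the data or require small perturbations. None of these works bounds the number of steps for an arbitrary pair $\lambda^0,\lambda^1$ by a polynomial in $d$. The recent algorithm of Jiang, Kyng and Zöcklein [3] concerns total running time, which we do not improve.

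Several of our techniques come from elsewhere. Querying the average of the remaining candidates is the idea of the center-of-gravity method [4, 9]. Replacing a refuted candidate by lighter copies comes from weighted-majority arguments in on-line learning [1, 5]. The lower bound uses a resisting oracle in the manner of Nemirovskii and Yudin [6].

Products, quotients and functions of vectors are taken componentwise. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_j$ for the $j$th unit vector, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

## 2 Centers, Newton steps and the metric

Fix a matrix $A$ with $n$ columns and full row rank, and let $L=\ker A$. We eliminate the free dual variables. The parameter space $\Lambda$ consists of the triples $\lambda=(b,c,\mu)$, with $\mu>0$, for which
$$Ax=b,\qquad s-c\in L^\perp \tag{2.1}$$
has a positive solution. The *center* $z(\lambda)$ is the unique positive solution $(x,s)$ with $xs=\mu\mathbf 1$. Any two solutions of (2.1) satisfy
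$$\langle x-x',\,s-s'\rangle=0. \tag{2.2}$$
The *Newton step* for $\lambda$ from a positive pair $(\bar x,\bar s)$ yields the unique solution of (2.1) with
$$\bar s x+\bar x s=\bar x\bar s+\mu\mathbf 1. \tag{2.3}$$

At a center $z=(x,s)$, the local norm of [11, (3.11)] is
$$\|(\dot x,\dot s)\|_z=\big(\|\dot x/x\|^2+\|\dot s/s\|^2\big)^{1/2}.$$
A pair $z'$ is an *$\eta$-approximation* to $z$ if $\|z'-z\|_z\le\eta$. Throughout, $\eta=.04$, as in [11].

Every positive pair with $xs=\mu\mathbf 1$ is the center for $(Ax,s,\mu)$. In the coordinates $(\ln x,\ln s)$, the centers therefore form a linear subspace, and the metric is Euclidean. Write $z(\lambda^i)=(x^i,s^i)$ and
$$\ell_j^2=\ln^2(x^1_j/x^0_j)+\ln^2(s^1_j/s^0_j).$$
Then Todd's distance $d$, and the quantity $k$ in (1.1), are given by
$$d^2=\sum_j\ell_j^2,\qquad k:=\sum_j\min\{1,\ell_j^2\}. \tag{2.4}$$

We shall use the following normalization. Let $(x,s)$ be a known pair within distance $1$ of $z(\lambda^0)$ in logarithmic coordinates. Any $\eta$-approximation qualifies. Divide all primal variables by $(\mu^1x/s)^{1/2}$, all dual variables by $(\mu^1s/x)^{1/2}$, and all barrier parameters by $\mu^1$, transforming the data accordingly. This preserves centers, Newton steps and local norms. Afterwards the known pair has $x=s$, and
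$$\mu^1=1,\qquad z(\lambda^1)=(e^w,e^{-w}),\qquad w=\tfrac12\big[\ln(x^1/x)-\ln(s^1/s)\big].$$
Since $w_j^2\le \ell_j^2+\ln^2(x_j/x_j^0)+\ln^2(s_j/s_j^0)$, we have
$$\|w\|^2\le d^2+1,\qquad \sum_j\min\{1,w_j^2\}\le k+1. \tag{2.5}$$

We also need a version of the standard proximity test.

**Lemma 2.1** *Let $z=(x,s)>0$ satisfy (2.1), let $\bar z=z(b,c,1)$, and suppose that $\|xs-\mathbf 1\|\le1$. Then $\|z-\bar z\|_{\bar z}\le3\|xs-\mathbf 1\|$.*

**Proof.** Write $\bar z=(\bar x,\bar s)$, and put
$$a=x/\bar x,\qquad a'=s/\bar s,\qquad r=\sqrt{xs}-\mathbf 1,\qquad t=\sqrt a-\sqrt{a'}.$$
Then $\|r\|\le\|xs-\mathbf 1\|\le 1$. Since $aa'=xs$,
$$(a-\mathbf 1)(a'-\mathbf 1)=r^2-t^2,\qquad (a-\mathbf 1)+(a'-\mathbf 1)=2r+t^2.$$
By (2.2), $a-\mathbf 1$ and $a'-\mathbf 1$ are orthogonal. Hence $\|t\|=\|r\|$, and $\|z-\bar z\|_{\bar z}=\|2r+t^2\|\le3\|r\|$. $\square$

## 3 Complexity when the path is known

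Define a *schedule* to be a finite sequence in $\Lambda$, ending at $\lambda^1$, with the following property. Starting from the given point and taking one full Newton step for each parameter vector in turn, we always obtain an $\eta$-approximation to the center of that vector.

Todd constructs a schedule of length $O(d)$ by subdividing a shortest path. By Section 2, this path is a straight segment in logarithmic coordinates, and knowing it amounts to knowing $w$. With that information one can do exponentially better. Like Todd's theorem, the next result asserts only that a schedule exists.

**Theorem 3.1** *(a) For all $\lambda^0,\lambda^1\in\Lambda$ and every $\eta$-approximation to $z(\lambda^0)$, there is a schedule of length $O(\ln(2+d))$.*

*(b) For every $A$, there are $\lambda^0,\lambda^1\in\Lambda$ with $n\le d\le5n^{5/2}$ such that every schedule starting at $z(\lambda^0)$ has length at least $\log_2 n$.*

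**Proof.** (a) Take any positive pair $(\bar x,\bar s)$ and any $\mu>0$. For each $j$ separately, choose
$$(x_j,s_j)=(\bar x_j,\ \mu/\bar x_j)\quad\text{or}\quad(x_j,s_j)=(\mu/\bar s_j,\ \bar s_j).$$
Both choices satisfy (2.3). So the Newton step for $(Ax,s,\mu)$ lands exactly on the center $(x,s)$, however far away it is.

Use one such step to pass from the given approximation $(\bar x,\bar s)$ to the center $(\bar x,\mu^0/\bar x)$, and normalize with respect to this center. Let $u=\frac12\ln(x/s)$ at the current iterate, so that now $u=0$.

From a center, a step of the above kind that multiplies $\mu$ by $e^{2\tau}$ changes each $u_j$ by $\pm\tau$, with signs of our choice. Two steps with equal $\tau$ and opposite signs bring $\mu$ to $1$ and leave $u=0$. Thereafter, two steps with $\tau$ and $-\tau$ restore $\mu=1$ and change each $u_j$ by any chosen element of $\{0,\pm2\tau\}$.

We can therefore build up the binary expansions of all the $w_j$ together, at two steps per digit. After $O(\ln(2+d))$ steps, the remainder $\Delta=w-u$ satisfies
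$$\|\Delta\|\le d+1,\qquad\|\Delta\|_\infty\le\frac1{100(d+1)}.$$

Finally, take the Newton step for $\lambda^1$ from $(e^u,e^{-u})$, obtaining $(x,s)$. The vectors $e^{-u}(x-x^1)$ and $e^u(s-s^1)$ are orthogonal by (2.2). By (2.3), their sum is $2\cdot\mathbf 1-e^\Delta-e^{-\Delta}$, whose norm is at most $2\|\Delta\|_\infty\|\Delta\|$. Passing to the local norm at $z(\lambda^1)$ costs a factor of at most $e^{\|\Delta\|_\infty}\le2$. The error is thus at most $.04$.

(b) Take the centers $(\mathbf 1,\mathbf 1)$ and $(e^w,e^{-w})$ with $w_j=3nj$. Then $n\le d\le5n^{5/2}$.

Consider a step of a schedule from $(\bar x,\bar s)$ to $(x,s)$, in which the barrier parameter changes from $\bar\mu$ to $\mu=e^{2\tau}\bar\mu$. Both $\bar x_j\bar s_j/\bar\mu$ and $x_js_j/\mu$ lie in $[.9,1.1]$. By (2.3), the change $\delta_j$ in $u_j$ satisfies
$$2\cosh\delta_j=\frac{1+\mu/(\bar x_j\bar s_j)}{\big(x_js_j/(\bar x_j\bar s_j)\big)^{1/2}}.$$
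The right-hand side lies between $.8$ and $1.25$ times $2\cosh\tau$. Since $e^{|t|}\le2\cosh t\le2e^{|t|}$, the number $\delta_j$ is within $\ln2.5<1$ of either $\tau$ or $-\tau$.

Suppose the schedule has length $T$ with $2^T<n$. Then two indices $i\ne j$ have the same sequence of signs, so at the end $|u_i-u_j|\le2T<2n$. This is impossible, because the final $u$ is within $.05$ of $w$ in each component and $|w_i-w_j|\ge3n$. $\square$

## 4 A method that needs no path

We now assume no knowledge of $w$. We normalize as in Section 2 with respect to the given approximation. Every Newton step will be taken for the target $\lambda^1$, and the method chooses only the point from which it is taken.

### 4.1 The iteration

A *population* is a nonzero, nonnegative measure $\nu$ on $\mathbb R^n$ with finite support. Its points are candidates for $w$. We write $|\nu|$ for its total weight, and $\mathbb E$ for the average over $u$ under $\nu/|\nu|$. Set
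$$\rho(t)=\min\{t^2,|t|\},\qquad\gamma=1/300,\qquad\kappa=10^{-5}.$$
One iteration consists of the following three steps.

1. Put $\bar x=\mathbb Ee^u$ and $\bar s=\mathbb Ee^{-u}$. Let $(x,s)$ be the result of the Newton step for $\lambda^1$ from $(\bar x,\bar s)$.

2. For each candidate $u$, put
$$\alpha=xe^{-u}-\mathbf 1,\qquad\beta=se^u-\mathbf 1,\qquad g(u)=\langle\alpha,\beta\rangle=\langle x-e^u,\,s-e^{-u}\rangle.$$
If $G:=-\mathbb Eg\le1/100$, stop and return $(x,s)$.

3. For each candidate $u$, put $\rho_j=\rho(\alpha_j)+\rho(\beta_j)$ and $N=1+\sum_j\rho_j$. Call $u$ *refuted* if $g(u)\le-\gamma N$. Simultaneously replace each refuted $u$ by the following *children*:
   - the point $u+\gamma(\alpha-\beta)/(8N)$, with weight $\kappa\nu(u)/2$;
   - the $2n$ points $u\pm\gamma\mathbf 1_j$, each with weight $\kappa\nu(u)\rho_j/(4N)$.

Weights of coinciding points are added. The test in step 3 is motivated by (2.2), which gives $g(w)=0$.

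The children of $u$ have total weight at most $\kappa\nu(u)$. Separating the entries of absolute value at most $1$ from the others gives
$$\|\alpha\|^2+\|\beta\|^2\le(N-1)+(N-1)^2\le N^2.$$
Thus
$$\|\alpha-\beta\|\le2N, \tag{4.1}$$
and every child lies within distance $1$ of its parent.

For the analysis, let $\omega=\bar x\bar s$. By the Cauchy–Schwarz inequality, $\omega\ge\mathbf 1$. Write $x=\bar x(\mathbf 1+p)$ and $s=\bar s(\mathbf 1+q)$. Equation (2.3) gives
$$p+q=\omega^{-1}-\mathbf 1\le0,\qquad xs=\mathbf 1+\omega pq. \tag{4.2}$$
Define
$$K=\sum_j(\omega_j-1),\qquad Q=\sum_j\omega_j(p_j^2+q_j^2).$$

**Lemma 4.1** *We have $K+Q\le2G$. If the method stops, it returns an $\eta$-approximation to $z(\lambda^1)$.*

**Proof.** Averaging $g$ gives $G=K-\sum_j\omega_jp_jq_j$. By (4.2),
$$Q+2\sum_j\omega_jp_jq_j=\sum_j\frac{(\omega_j-1)^2}{\omega_j}\le K.$$
Together these prove the inequality.

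If $G\le.01$, then $Q\le.02$, so $x$ and $s$ are positive. Also $\|xs-\mathbf 1\|\le Q/2\le.01$ by (4.2). Now apply Lemma 2.1. $\square$

### 4.2 Two potential functions

Let $h(t)=e^t+e^{-t}-2$, and define
$$H(u,u')=\sum_jh(u_j-u'_j),\qquad Z(\nu)=\sum_{u,u'}\nu(u)\nu(u')\big(1+H(u,u')\big).$$
Our first potential is $|\nu|Z(\nu)$. It decreases because the refuted candidates always carry a fixed share either of the weight or of $Z$.

**Lemma 4.2** *An iteration that does not stop multiplies $|\nu|Z(\nu)$ by at most $e^{-1/4000}$.*

**Proof.** For a candidate $u$, put $a=\bar xe^{-u}$ and $a'=\bar se^u$. Then $aa'=\mathbb Ea=\mathbb Ea'=\omega$. Define
$$\psi_j=a_j+a'_j-2\ge0,\qquad\Psi=\sum_j\psi_j,\qquad Y=\sum_j(a_j+a'_j)(p_j^2+q_j^2).$$
The quantity $\Psi$ is the average of $H(u,u')$ over $u'$. We have
$$\mathbb E\Psi=2K,\qquad\mathbb EY=2Q,\qquad Z(\nu)=|\nu|^2(1+2K).$$

We first bound $N$. The function $\sqrt\rho$ is even, and is increasing and concave on $[0,\infty)$. It is therefore subadditive, so $\rho(t+t')\le2\rho(t)+2\rho(t')$. We apply this to $\alpha_j=(a_j-1)+a_jp_j$.

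Since $\psi_j\ge(a_j-1)^2/a_j$, considering $a_j\le2$ and $a_j>2$ separately gives $\rho(a_j-1)\le2\psi_j$. If $a_j\le4$, then $\rho(a_jp_j)\le4a_jp_j^2$. If $a_j>4$, then
$$\rho(a_jp_j)\le a_j|p_j|\le\tfrac12a_j+\tfrac12a_jp_j^2\le\psi_j+4a_jp_j^2.$$
Hence $\rho(\alpha_j)\le6\psi_j+8a_jp_j^2$, and symmetrically for $\beta_j$. It follows that $N\le1+12\Psi+8Y$. Using Lemma 4.1 and $G>1/100$, we obtain
$$\mathbb EN\le1+48G\le148G. \tag{4.3}$$

Next we bound $-g$. By (4.2),
$$-\alpha_j\beta_j=\psi_j+a_jp_j+a'_jq_j-\omega_jp_jq_j.$$
Moreover $(a_j-a'_j)^2\le(a_j+a_j')^2-4\le2\psi_j(a_j+a'_j)$. Since $p_j+q_j\le0$,
$$a_jp_j+a'_jq_j\le\tfrac12|a_j-a'_j|\,|p_j-q_j|\le\big[\psi_j(a_j+a'_j)(p_j^2+q_j^2)\big]^{1/2}.$$
Summing over $j$ yields
$$-g(u)\le\Psi+\sqrt{\Psi Y}+Q/2. \tag{4.4}$$

Let $\chi$ be the indicator of the refuted candidates, and put
$$\theta_1=\mathbb E\chi,\qquad\theta_2=\frac{\mathbb E[(1+\Psi)\chi]}{1+2K},\qquad\theta=\max\{\theta_1,\theta_2\}.$$
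Then $\mathbb E[\Psi\chi]\le\theta(1+2K)\le104\,\theta G$, while $\mathbb EY\le4G$ and $Q/2\le G$. Use (4.4) for the refuted candidates, and $-g<\gamma N$ for the others. By (4.3) and the Cauchy–Schwarz inequality,
$$G=\mathbb E(-g)\le\big(\tfrac12+105\,\theta+21\sqrt\theta\,\big)G.$$
Therefore $\theta>1/2500$.

It remains to account for the children. We have the identity
$$h(t+t')+h(t-t')=2h(t)+2h(t')+h(t)h(t'),$$
and $h(t')\le2t'^2$ for $|t'|\le1$. So $h(t+t')\le4h(t)+4t'^2$ for such $t'$. Consequently, replacing either argument of $1+H$ by one of its children multiplies the value by at most $5$.

Pairs of unrefuted candidates contribute at most $(1-\theta_2)Z(\nu)$. The new population $\nu_+$ thus satisfies
$$Z(\nu_+)\le(1-\theta_2+10\kappa+25\kappa^2)Z(\nu),\qquad|\nu_+|\le(1-\theta_1+\kappa)|\nu|.$$
The product of the two factors is at most $e^{-\theta+12\kappa}\le e^{-1/4000}$. $\square$

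The second potential measures how much weight lies near the solution. Define
$$W(\nu)=\sum_u\nu(u)\,e^{-C\|w-u\|^2},\qquad C=\frac{16}{\gamma^2}\ln\frac{16}{\kappa\gamma}.$$

**Lemma 4.3** *No iteration decreases $W$.*

**Proof.** We show that the children of a refuted $u$ contribute at least as much as $u$ did.

Put $\Delta=w-u$ and $\varphi(t)=e^t-1-t$, so that $0\le\varphi(\pm t)\le h(t)$. Direct expansion gives
$$g(w)-g(u)=\langle\alpha-\beta,\Delta\rangle-\sum_j\big[(1+\alpha_j)\varphi(-\Delta_j)+(1+\beta_j)\varphi(\Delta_j)\big].$$
The left-hand side is at least $\gamma N$. Also $-(1+t)\le\rho(t)$ for every real $t$. With $\xi=(\alpha-\beta)/N$, we deduce that
$$\gamma\le\langle\xi,\Delta\rangle+\sum_j\frac{\rho_j}N\,h(\Delta_j). \tag{4.5}$$

Suppose first that $\langle\xi,\Delta\rangle\ge\gamma/2$. By (4.1),
$$\|\Delta-\gamma\xi/8\|^2\le\|\Delta\|^2-\gamma^2/16.$$
So the first child contributes at least $(\kappa/2)e^{C\gamma^2/16}\ge1$ times as much as $u$.

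Otherwise the sum in (4.5) exceeds $\gamma/2$. The indices with $|\Delta_j|\le\gamma$ contribute at most $2\gamma^2\le\gamma/4$ to it, so the remaining indices contribute at least $\gamma/4$.

For each remaining $j$, one of the children $u\pm\gamma\mathbf 1_j$ reduces the squared distance to $w$ by $2\gamma|\Delta_j|-\gamma^2\ge\gamma|\Delta_j|$. Since $C\gamma\ge2$ and $|\Delta_j|>\gamma$,
$$e^{C\gamma|\Delta_j|}\ge e^{C\gamma^2/2}e^{|\Delta_j|}\ge e^{C\gamma^2/2}h(\Delta_j).$$
Together these children contribute at least $(\kappa/4)(\gamma/4)e^{C\gamma^2/2}\ge1$ times as much as $u$. $\square$

### 4.3 The number of steps

We always have $W(\nu)\le|\nu|$ and $|\nu|^2\le Z(\nu)$, so $W(\nu)^3\le|\nu|Z(\nu)$. By Lemmas 4.2 and 4.3, a run started from a population $\nu$ therefore stops within
$$1+4000\ln\frac{|\nu|Z(\nu)}{W(\nu)^3} \tag{4.6}$$
Newton steps. This leads to our main result.

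**Theorem 4.1** *There is a deterministic method that, given $\lambda^1\in\Lambda$ and an $\eta$-approximation to $z(\lambda^0)$, returns an $\eta$-approximation to $z(\lambda^1)$ after*
$$O\big(\min\{\,1+d^2,\ \ d+(k+1)\ln(n+d+1)\,\}\big)$$
*Newton steps. The implied constant is absolute, and neither $d$ nor $k$ need be known. The method uses $A$ only in its Newton steps. Its other computations are finite and are not counted.*

**Proof.** Starting from the single candidate $u=0$ gives $|\nu|=Z(\nu)=1$ and $W(\nu)=e^{-C\|w\|^2}$. The first bound then follows from (4.6) and (2.5).

To obtain both bounds with one method, give each $u\in\mathbb Z^n$ the weight
$$\nu_*(u)=e^{-\|u\|_\infty}\prod_{j:\,u_j\ne0}\frac1{nu_j^2}.$$
Let $\#u$ denote the number of nonzero components of $u$. Since $h(t)\le e^{|t|}$ and $h(0)=0$,
$$1+H(u,u')\le2^{\#u+\#u'}e^{\|u\|_\infty+\|u'\|_\infty}.$$
Every restriction $\nu$ of $\nu_*$ to a finite set therefore satisfies
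$$Z(\nu)\le\Big(1+\frac{2\pi^2}{3n}\Big)^{2n}\le e^{14},\qquad|\nu|\le e^7.$$

For $T=1,2,4,\dots$, run at most $T$ iterations, starting from the restriction of $\nu_*$ to the points of weight at least $e^{-T}$. This set is finite and contains $0$.

Fix any $u\in\mathbb Z^n$. Once $T$ exceeds a suitable absolute constant times
$$1+\ln\frac1{\nu_*(u)}+\|w-u\|^2, \tag{4.7}$$
the point $u$ belongs to the initial population, and (4.6) shows that the run stops within its allowance. The total number of steps is thus at most a constant times (4.7), for every $u$. The output is correct by Lemma 4.1.

Taking $u=0$ gives the first bound. For the second, let $u$ be $w$ rounded toward zero. By (2.5), $\|u\|_\infty\le d+1$, and both $\#u$ and $\|w-u\|^2$ are at most $k+1$. Substituting in (4.7) completes the proof. $\square$

## 5 Necessity of the quadratic bound

A lower bound requires a restriction on access to $A$, since a method that can read $A$ freely needs no Newton steps at all.

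In a *call*, a method chooses a positive diagonal matrix $D$ and a vector $r$. It receives the unique pair $(p,q)$ with
$$p+Dq=r,\qquad p\in L,\quad q\in L^\perp. \tag{5.1}$$
A right-hand side $b$ is specified by a vector $\hat x$ with $A\hat x=b$. The method knows $n$, $\dim L$, $z(\lambda^0)$, and $\lambda^1$ in this form. It may compute without limit, but it has no other access to $A$.

The Newton step from $(\bar x,\bar s)$ for any parameter vector $(A\hat x,c,\mu)$ is one call. Indeed, it yields $(\hat x+p,\,c+q)$, where
$$D=\operatorname{Diag}(\bar x/\bar s),\qquad r=\bar x+\mu/\bar s-\hat x-Dc.$$
The same holds for weighted targets. Thus the model includes the method of Section 4, as well as path-following and target-following methods that choose their parameters from the results of earlier steps.

**Theorem 5.1** *Let $T\ge1$ be an integer and let $n\ge(20T)^{35}$. For every deterministic method in this model, there is an instance with $n$ variables and*
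$$d\le2\sqrt T\ln(20T)+1,\qquad k\le2T+1,$$
*on which the method either makes at least $T$ calls or fails to return an $\eta$-approximation to $z(\lambda^1)$.*

The target will differ from the starting center essentially in $T$ pairs of components. We construct $L$ during the run, and answer each call while fixing at most one pair.

**Proof.** Put
$$M=20T,\qquad\epsilon=M^{-7},\qquad\sigma=(M-1)^2/M,\qquad v=\mathbf 1-\sqrt{2T\sigma}\,\mathbf 1_1.$$
We announce $\dim L=\lfloor n/2\rfloor$, $z(\lambda^0)=(\mathbf 1,\mathbf 1)$ and $\lambda^1=(Av,v,1)$.

For $i\ne j$, let $f_{ij}=(M-1)(\mathbf 1_i-\mathbf 1_j/M)$. For a set $P$ of at most $T$ disjoint ordered pairs from $\{2,\dots,n\}$, define
$$x^P=\mathbf 1+\sum_{(i,j)\in P}f_{ij},\qquad s^P=\mathbf 1+\sum_{(i,j)\in P}f_{ji}.$$
These vectors have entries in $\{1/M,1,M\}$, and $x^Ps^P=\mathbf 1$. Both $x^P-v$ and $s^P-v$ have norm at most $M^2$. Since $\langle f_{ij},f_{ji}\rangle=-2\sigma$, their inner product is $2\sigma(T-|P|)$. Hence, if $\xi$ and $\zeta$ lie within $M^{-6}$ of $x^P-v$ and $s^P-v$ respectively, then
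$$\big|\langle\xi,\zeta\rangle-2\sigma(T-|P|)\big|\le3M^{-4}. \tag{5.2}$$

*The invariant.* After $t\le T-1$ calls, let $U$ and $V$ be the spans of the vectors $p$ and $q$ returned so far. We maintain $U\perp V$, a set $P$ with $|P|\le t$, and vectors $\xi,\zeta$ such that
$$\xi\perp V,\qquad\zeta\perp U,\qquad\|\xi-(x^P-v)\|\le t\epsilon,\qquad\|\zeta-(s^P-v)\|\le t\epsilon. \tag{5.3}$$
Initially $P$ is empty and $\xi=\zeta=\mathbf 1-v$.

Let $J$ be the orthogonal projector onto $(U+V)^\perp$. Call an index $j\ne1$ *available* if it does not occur in $P$ and $\|(I-J)\mathbf 1_j\|\le\epsilon/M$. As $I-J$ has rank at most $2T$, at most $1+2T+2TM^{16}\le M^{17}$ indices are unavailable. For distinct available $i$ and $j$,
$$\|Jf_{ij}-f_{ij}\|\le\epsilon. \tag{5.4}$$

*Choosing a perturbation.* Suppose that call number $t+1\le T-1$ is $(D,r)$. Let
$$\mathcal W=D^{-1/2}U+D^{1/2}V+\operatorname{span}\{D^{-1/2}r,\ D^{-1/2}\xi,\ D^{1/2}\zeta\}.$$
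Let $\Pi$ be the orthogonal projector onto $\mathcal W^\perp$, and put
$$B=\Pi D^{-1/2}J,\qquad B'=\Pi D^{1/2}J.$$
We claim that there are vectors $f,f'$ with
$$\tfrac12\big(\langle Bf,B'f'\rangle+\|Bf\|\,\|B'f'\|\big)\ge3TM, \tag{5.5}$$
such that either $\|f\|=\|f'\|=\epsilon$, or $(f,f')=(f_{ij},f_{ji})$ for two available indices $i,j$.

If $\|B\|\,\|B'\|\ge M^{16}$, take $f,f'$ of norm $\epsilon$ that attain the operator norms. Choose their signs so that $\langle Bf,B'f'\rangle\ge0$. The left-hand side of (5.5) is then at least $M^2/2\ge3TM$.

Otherwise, consider the matrix
$$I-B'^{\top}B=(I-J)+JD^{1/2}(I-\Pi)D^{-1/2}J.$$
Its norm is at most $2M^{16}$, and its rank is at most $4t+3\le4T$. Its squared Frobenius norm is therefore at most $M^{33}$, so at most $100M^{33}$ of its columns have norm exceeding $1/10$. Since $n\ge M^{35}$, we can choose two available indices $i,j$ whose columns have norm at most $1/10$. For all $y,y'$ supported on $\{i,j\}$,
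$$|\langle By,B'y'\rangle-\langle y,y'\rangle|\le\tfrac17\|y\|\,\|y'\|.$$

Take $f=f_{ij}$ and $f'=f_{ji}$, and let $F=\|f\|^2=\|f'\|^2\ge(M-1)^2$. Since $\langle f,f'\rangle=-2\sigma\ge-F/7$, both $\langle Bf,B'f'\rangle$ and $\langle Bf',B'f\rangle$ are at least $-2F/7$. Furthermore,
$$\big(\|Bf\|\,\|B'f'\|\big)\big(\|Bf'\|\,\|B'f\|\big)\ge\langle Bf,B'f\rangle\langle Bf',B'f'\rangle\ge(6F/7)^2.$$
After interchanging $i$ and $j$ if necessary, $\|Bf\|\,\|B'f'\|\ge6F/7$. The left-hand side of (5.5) is then at least $2F/7\ge3TM$. This proves the claim.

Set $\xi'=\xi+Jf$ and $\zeta'=\zeta+Jf'$. In the second case, also add $(i,j)$ to $P$. Then $\xi'\perp V$ and $\zeta'\perp U$. The norm bounds in (5.3) hold with $t+1$ in place of $t$, by (5.4) in the second case. As $|P|\le T-1$, (5.2) gives
$$0<\langle\xi',\zeta'\rangle<3TM.$$

*Answering the call.* On the unit sphere of $\mathcal W^\perp$, which is connected, the function $y\mapsto\langle y,Bf\rangle\langle y,B'f'\rangle$ takes the value $0$. At the bisector of $Bf$ and $B'f'$, it equals the left-hand side of (5.5). So there is a unit vector $y\in\mathcal W^\perp$ at which it equals $\langle\xi',\zeta'\rangle$. By the definition of $\mathcal W$, this says that
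$$\langle y,D^{-1/2}\xi'\rangle\,\langle y,D^{1/2}\zeta'\rangle=\langle\xi',\zeta'\rangle.$$

Let $\tilde\xi$ and $\tilde\zeta$ be the components of $D^{-1/2}\xi'$ and $D^{1/2}\zeta'$ orthogonal to $y$. The last equation gives $\tilde\xi\perp\tilde\zeta$. Hence the three subspaces
$$\mathcal U=D^{-1/2}U+\operatorname{span}\{\tilde\xi\},\qquad\mathcal V=D^{1/2}V+\operatorname{span}\{\tilde\zeta\},\qquad\operatorname{span}\{y\}$$
are mutually orthogonal.

Let $\tilde q$ be the projection of $D^{-1/2}r$ onto $\mathcal V$, and let $\tilde p=D^{-1/2}r-\tilde q$. Then $\tilde p\perp\mathcal V$ and $\tilde q\perp\mathcal U$. Both vectors are orthogonal to $y$, because $D^{-1/2}r$ is. We answer
$$p=D^{1/2}\tilde p,\qquad q=D^{-1/2}\tilde q.$$
Then $p+Dq=r$ and $p\perp q$. Also $p$ is orthogonal to $V$ and $\zeta'$, and $q$ is orthogonal to $U$ and $\xi'$. So the invariant holds after this call, with $\xi',\zeta'$ in place of $\xi,\zeta$.

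*Completing the instance.* Stop when the method halts or has made $T-1$ calls. Add pairs of available indices to $P$ until $|P|=T$. At least one pair is added. For each new pair $(i,j)$, add $Jf_{ij}$ to $\xi$ and $Jf_{ji}$ to $\zeta$.

The orthogonality relations in (5.3) persist, and the two errors are at most $2T\epsilon\le M^{-6}$. By (5.2), $|\langle\xi,\zeta\rangle|\le3M^{-4}$. If $(i,j)$ is the last pair added, then
$$\|J\xi\|\ge\langle\xi,J\mathbf 1_i\rangle\ge\xi_i-\|\xi\|\epsilon/M\ge3.$$
Subtract $\langle\xi,\zeta\rangle J\xi/\|J\xi\|^2$ from $\zeta$. This moves $\zeta$ by at most $M^{-4}$, preserves $\zeta\perp U$, and makes $\zeta\perp\xi$.

We can now choose a subspace $L$ of dimension $\lfloor n/2\rfloor$ with
$$U+\operatorname{span}\{\xi\}\subseteq L,\qquad V+\operatorname{span}\{\zeta\}\subseteq L^\perp,$$
and a full-row-rank matrix $A$ with kernel $L$. All our answers satisfy (5.1) for this $L$.

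The pair $(x,s)=(v+\xi,\,v+\zeta)$ satisfies (2.1) for $\lambda^1$. Both $\|x/x^P-\mathbf 1\|$ and $\|s/s^P-\mathbf 1\|$ are at most $2M^{-3}\le1/4000$. Thus the pair is positive, $\lambda^1\in\Lambda$, and $\|xs-\mathbf 1\|\le.001$.

By Lemma 2.1, $z(\lambda^1)$ lies within $.01$ of $(x^P,s^P)$ in logarithmic coordinates. The latter point differs from $(\mathbf 1,\mathbf 1)$ at $2T$ indices, and is at distance $2\sqrt T\ln M$ from it. This gives the stated bounds on $d$ and $k$.

Finally, carry out the completion again with the last pair reversed. This gives a second instance with the same input and the same answers. The component $x^1_i$ is within a factor $e^{.01}$ of $M$ in one instance, and of $1/M$ in the other. No point is an $\eta$-approximation to both centers. A method that makes no further call therefore fails on one of the two instances. $\square$

Let $\mathcal N(d)$ be the least number of calls that a deterministic method in this model can guarantee, over all dimensions and all instances of distance at most $d$. Theorems 4.1 and 5.1 give absolute constants $c_1,c_2>0$ such that, for all sufficiently large $d$,
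$$c_1\frac{d^2}{\ln^2d}\ \le\ \mathcal N(d)\ \le\ c_2\,d^2.$$
We have not closed the logarithmic gap, and the lower bound does not cover randomized methods. We also do not know whether $O(1+d^2)$ steps can be achieved in this model with polynomial work between the steps.
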